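# Complexity of General Pruning Criteria for Fast SBL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast sparse Bayesian learning (F-SBL) owes its speed to a closed-form test that decides whether a component is pruned from a linear model with Gaussian noise and Gaussian weights. Möderl, Leitinger and Fleury extended this test to non-Gaussian models, with one sufficient criterion for pruning a component and one for keeping it.

We show that no efficient test can match these criteria outside the Gaussian case, unless P = NP. For every smooth positive noise density and every prior in their class, not both Gaussian, the pruning decision is #P-hard. This holds even if one of the two criteria is promised to apply and the dictionary is almost orthogonal. If exactly one density is Gaussian, the counting exponential time hypothesis rules out time $2^{o(N+b)}$ for decisions with margin $2^{-b}$ on $N$ observations, while Monte Carlo integration attains $2^{O(N+b)}$ on the same instances. For Student-t noise, the hardness extends to the support that F-SBL returns.

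## I. Introduction

Sparse Bayesian learning (SBL) gives each weight of a linear model its own precision and estimates the precisions by maximizing a marginal likelihood. An infinite estimate prunes the weight. For Gaussian noise and weights, Faul and Tipping [1] maximized over a single precision in closed form. Iterating their formula gives fast SBL (F-SBL) [2].

Möderl, Leitinger and Fleury [3] studied the same update for general noise and even scale priors. They found one criterion that implies pruning and one that excludes it, and showed that both reduce to the test of [1] in the Gaussian case. This raises the question of which other models have a fast exact test. Natural candidates are the Laplace and uniform priors considered in [4], other log-concave models, and models very close to the Gaussian one. Hierarchical algorithms such as [5] do not settle the question, since their weights are Gaussian given the hyperparameters.

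The closest lower bounds we know concern particular priors. Detection with binary weights is NP-hard [6]. Posterior sampling is hard for binary weights [7] and for narrow two-component Gaussian mixtures [8]. These results rest on multimodality, whereas log-concave posteriors can be sampled in polynomial time [9]. The #P-hardness of volume computation [10] concerns uniform weights and exploits the corners of the cube. We know of no earlier lower bound that covers an arbitrary non-Gaussian density, or that concerns the pruning decision.

### Contribution

We determine the models in which the criteria of [3] can be turned into a polynomial-time test.

- We prove that the pruning decision is #P-hard unless both the noise and the prior are Gaussian (Theorem 1). The same holds for checking either criterion of [3].
- If exactly one density is Gaussian, we prove a conditional lower bound that is exponential in the number of observations and in the precision (Theorem 2). The order of its exponent is optimal.
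- For a class of noise densities that includes Student-t, we show that F-SBL meets the hard decisions when started from the empty model, and that they determine its output (Theorem 3).

## II. Signal Model and Pruning Tests

Let $\mathbf y=\mathbf A\mathbf x+\mathbf v$ with $\mathbf A=[\mathbf a_1\cdots\mathbf a_M]\in\mathbb R^{N\times M}$. The noise samples are independent with probability density function (PDF) $g$. The weights are independent with PDFs $p(x_j;\gamma_j)=\gamma_j^{1/2}p(\gamma_j^{1/2}x_j)$, where $\gamma_j=\infty$ means $x_j=0$. The *model* $(g,p)$ is fixed throughout.

SBL maximizes the marginal likelihood $L(\boldsymbol\gamma)$, the prior expectation of $p(\mathbf y|\mathbf x)$. Fix an index $i$ with $\mathbf a_i\ne\mathbf 0$, and let $f(x)$ be the expectation of $p(\mathbf y|\mathbf x)$ over the other weights when $x_i=x$. As a function of $\gamma_i$ alone, $L$ equals

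$$\ell(\gamma)=\int f(x)\,p(x;\gamma)\,dx .$$

F-SBL sets $\hat\gamma_i$ to a maximizer of $\ell$, or to $\infty$ if there is none.

Under Assumptions A1–A4 of [3], $\ell(\gamma)$ tends to $0$ as $\gamma\downarrow0$ and to $f(0)$ as $\gamma\uparrow\infty$. By [3, Theorem 1], we have $\ell<f(0)$ everywhere, so the component is pruned, if

$$\bar R_1(x)=f(x)+f(-x)-2f(0)<0\quad\text{for all }x>0. \tag{1}$$

By [3, Theorem 2], we have $\max\ell>f(0)$, so the component is kept, if

$$f''(0)>0. \tag{2}$$

An *instance* consists of rational $\mathbf A$ and $\mathbf y$ and an index $i$, with $\gamma_j=1$ for all $j\ne i$. We write $\Lambda$ for its length in bits. Columns that are already pruned do not affect $f$. We omit them, and any number can be appended to make the dictionary overcomplete.

The *margin* of an instance is

$$\frac{|f''(0)|}{\|\mathbf a_i\|^2f(0)} .$$

Its *coherence* is the largest absolute inner product of two distinct normalized columns. A family of instances is *bounded* if $M/N$, all $|y_l|$ and all row sums $\sum_j|A_{lj}|$ are bounded by one constant.

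**Definition.** A *pruning test* is an algorithm that receives an instance and an integer $b$. If the margin is at least $2^{-b}$, it must answer "prune" when (1) holds and "keep" when (2) holds. In all other cases it may give either answer.

This is a weak requirement. The exact F-SBL update is a pruning test. So is any procedure that checks (1), checks (2), or checks a valid sufficient criterion that improves on one of them.

## III. Analysis of the Pruning Decision Under Non-Gaussian Models

We make two assumptions.

- **B1:** $p$ is even, has unit variance and has a finite fourth moment.
- **B2:** $g$ is positive and four times continuously differentiable, and $g,g',\dots,g^{(4)}$ are bounded.

B1 is A1–A2 of [3]. Under B2, $g$ and $f$ vanish at infinity and $f$ has four bounded continuous derivatives, which gives A3–A4.

Hardness refers to polynomial-time Turing reductions. The counting exponential time hypothesis (#ETH) states that, for some $c>0$, the satisfying assignments of 3-CNF formulas in $n$ variables cannot be counted in time $O(2^{cn})$. We use three results on the permanent $\operatorname{per}\mathbf W=\sum_\pi\prod_jW_{j\pi(j)}$.

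- **P1** [11]: Computing it for matrices with entries in $\{0,1\}$ is #P-hard.
- **P2** [12]: Under #ETH, it cannot be computed in time $2^{o(s)}$ for matrices with entries in $\{-1,0,1\}$, of which $s$ are nonzero.
- **P3** [13]: Computing its sign for integer matrices is #P-hard.

All constants depend only on the model, and $C$ may change from line to line. The reductions have finitely many rational constants built in, so $g$ and $p$ need not be computable. We specify a row of $(\mathbf A,\mathbf y)$ by its *residual* $y_l-(\mathbf A\mathbf x)_l$. Each row multiplies the likelihood by $g$ evaluated at its residual.

### A. Pruning Decisions Reveal Posterior Means

Take any linear system and one of its weights $w$. Let $m$ be the posterior mean of $w$, and let $Q\ge1$ bound its posterior second moment. A *probe* adds a new weight $x=x_i$, which is the one to be tested, and $r^2$ copies of each of the two rows with residuals

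$$u\pm(c+\delta w-x)/r .$$

Then $\|\mathbf a_i\|^2=2$ and

$$f(x)\propto \mathbb E\,k(c+\delta w-x),\qquad k(t)=\left[\frac{g(u+t/r)\,g(u-t/r)}{g(u)^2}\right]^{r^2}, \tag{3}$$

where the expectation is under the posterior of the original system.

**Lemma 1.** *There are a rational $u$, an integer $r\ge1$, a closed interval $J$ with rational endpoints, an interior point $c_*$ of $J$ and a constant $C_1$ with the following property. Let $c\in J$ and $C_1\delta^2Q\le1$, and put $\Delta=c+\delta m-c_*$. Then (1) or (2) holds. If $|\Delta|>C_1\delta^2Q$, the margin is at least $|\Delta|/C_1$, and (2) holds exactly when $\Delta>0$.*

Appendix A gives the proof. We now pass from decisions to values by bisection, a device also used in [13].

**Lemma 2.** *Suppose all precisions of the system equal one and $\mathbb E w^2\le2^d$ with $d\ge1$. Then $m$ can be computed to within $2^{-d}$ by $O(d)$ calls to a pruning test. Each call has $b=O(d)$ and uses a probe with $O(d)$-bit entries and $0\le\delta\le2^{-2d}$.*

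*Proof.* Put $Q=2^d$, $\delta=2^{-2d-d_0}$ and $2^{-b}=\delta^2$, where $d_0$ is a large integer constant. Then $c^\circ=c_*-\delta m$ lies in $J$. By Lemma 1, the answer "keep" at $c$ implies $c\ge c^\circ-C_1\delta^2Q$. The answer "prune" implies $c\le c^\circ+C_1\delta^2Q$.

Hence $O(d)$ bisection steps in $J$ locate $c^\circ$ to within $(C_1+1)\delta^2Q$. Repeating them with zero coupling to $w$ locates $c_*$ to the same accuracy. The difference divided by $\delta$ gives $m$ with error at most $2(C_1+1)\delta Q\le2^{-d}$. ∎

### B. A Posterior Mean That Encodes the Permanent

Let $\mathbf W$ be a rational $n\times n$ matrix with $s$ nonzero entries, all in $[-1,1]$. We view it as a weighted bipartite graph, so that $\operatorname{per}\mathbf W$ is the total weight of the perfect matchings. We may assume $n\le s$, since otherwise the permanent is zero.

We may also assume that all degrees are at most three. A vertex of larger degree can be split into two vertices, one taking two of its edges and the other taking the rest. Both are then joined to a new vertex by edges of weight one. This preserves the permanent, and repeating it multiplies $s$ by at most five.

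Introduce $4n$ *principal weights* $z_1,\dots,z_{2n},w_0,\dots,w_{2n-1}$, and let $w_{2n}$ be the constant $1$. Form the following triples $\mathbf t_\alpha$:

- the *chain triples* $(w_{j-1},z_j,w_j)$ for $j=1,\dots,2n$;
- the *edge triples* $(z_j,z_{n+l},W_{jl})$ for $W_{jl}\ne0$.

There are at most $3s$ triples. Each weight occurs in at most four, and each triple shares a weight with at most six others.

Let $\mathcal V$ be the group of the four vectors $\boldsymbol\sigma\in\{\pm1\}^3$ with $\sigma_1\sigma_2\sigma_3=1$. For rational $y_0$ and $\varepsilon$, the system has two kinds of rows:

1. For each principal weight $z$, two rows with residuals $z$ and $-z$.
2. For each triple $\alpha$ and each $\boldsymbol\sigma\in\mathcal V$, a row with residual $y_0+\varepsilon\boldsymbol\sigma^{\mathsf T}\mathbf t_\alpha-\xi$. Here $\xi$ is an *auxiliary weight* that occurs in no other row.

There are $O(s)$ rows and columns. Put $h=g*p$, which satisfies B2, and define

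$$F(\mathbf t)=\prod_{\boldsymbol\sigma\in\mathcal V}\frac{h(y_0+\boldsymbol\sigma^{\mathsf T}\mathbf t)}{h(y_0)},\qquad \chi=4(\log h)'''(y_0).$$

After the auxiliary weights are integrated out, the posterior mean of $w_0$ is

$$m(\varepsilon)=\frac{U(\varepsilon)}{Z(\varepsilon)},\qquad U=\mathbb E_0\Big[w_0\prod_\alpha F(\varepsilon\mathbf t_\alpha)\Big],\qquad Z=\mathbb E_0\prod_\alpha F(\varepsilon\mathbf t_\alpha). \tag{4}$$

Under $\mathbb E_0$, the principal weights are independent with the even PDF proportional to $p(z)g(z)g(-z)$.

The next proof adapts the high-temperature expansion of the Ising model. As in the hardness proof for decoding linear codes [14], matchings appear as the smallest solutions of parity equations. We allow different laws for the weights because Section IV needs this.

**Lemma 3.** *In (4), let $h$ be any PDF satisfying B2. Let the principal weights be independent under $\mathbb E_0$, with even laws, variances $\tau_1,\dots,\tau_{4n}$ and fourth moments bounded by a constant. Then, for $0<\varepsilon\le C^{-s}$,*

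$$\Big|\,\varepsilon^{-9n}m(\varepsilon)-\chi^{3n}\,\tau_1\cdots\tau_{4n}\operatorname{per}\mathbf W\Big|\le C^s\varepsilon, \tag{5}$$

*and the posterior second moment of $w_0$ is at most $C^s$.*

*Proof.* Changing the signs of two arguments leaves $F$ unchanged. Changing one or three signs turns $F(\mathbf t)$ into $F(-\mathbf t)$. Define

$$H(\mathbf t)=\frac{F(\mathbf t)+F(-\mathbf t)}2,\qquad G(\mathbf t)=\frac18\int_{[-1,1]^3}(\partial_1\partial_2\partial_3F)(\vartheta_1t_1,\vartheta_2t_2,\vartheta_3t_3)\,d\boldsymbol\vartheta .$$

Integrating in each variable gives $t_1t_2t_3G(\mathbf t)=\tfrac12[F(\mathbf t)-F(-\mathbf t)]$, so

$$F(\mathbf t)=H(\mathbf t)+t_1t_2t_3\,G(\mathbf t). \tag{6}$$

Both $H$ and $G$ are even in each argument, and by B2 they are bounded and Lipschitz. Clearly $H(\mathbf 0)=1$. The sums over $\mathcal V$ of $\sigma_j$, and of $\sigma_j\sigma_l$ for $j\ne l$, vanish. So the first and the mixed second derivatives of $\log F$ vanish at zero, and

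$$G(\mathbf 0)=\partial_1\partial_2\partial_3\log F(\mathbf 0)=\chi .$$

Inserting (6) into $U$ gives a sum over sets $S$ of triples,

$$U=\sum_S\varepsilon^{3|S|}\,\mathbb E_0[P_SH_S],$$

where

$$P_S=w_0\prod_{\alpha\in S}t_{\alpha1}t_{\alpha2}t_{\alpha3},\qquad H_S=\prod_{\alpha\in S}G(\varepsilon\mathbf t_\alpha)\prod_{\alpha\notin S}H(\varepsilon\mathbf t_\alpha).$$

The monomial $P_S$ has degree at most four in each weight, so each expectation has modulus at most $C^s$. Since $H_S$ is even in each weight, the expectation vanishes unless all these degrees are even.

Evenness in $w_0$ forces the first chain triple into $S$. Evenness in $w_1,w_2,\dots$ then forces all other chain triples into $S$. Consequently, each $z_j$ lies in an odd number of edge triples of $S$. This requires at least $n$ edges, with equality exactly when they form a perfect matching. Thus $|S|\ge3n$, and the terms with $|S|>3n$ contribute at most $C^s\varepsilon^{9n+3}$ in total.

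For a perfect matching, $P_S$ is the weight of the matching times the squares of all $4n$ principal weights. Moreover,

$$|H_S-\chi^{3n}|\le C^s\varepsilon\sum_\alpha\|\mathbf t_\alpha\| .$$

Since third moments are bounded, summing over the matchings gives

$$\big|\varepsilon^{-9n}U-\chi^{3n}\tau_1\cdots\tau_{4n}\operatorname{per}\mathbf W\big|\le C^s\varepsilon .$$

Finally, $F$ is bounded and Lipschitz with $F(\mathbf 0)=1$, so $|Z-1|\le C^s\varepsilon$. Once this is at most $1/2$, (5) follows from $|\operatorname{per}\mathbf W|\le3^n$. The second moment of $w_0$ is at most $C^s/Z$. ∎

### C. Lower Bounds

**Theorem 1.** *Let B1–B2 hold, and suppose that $g$ and $p$ are not both Gaussian. Then implementing a pruning test is #P-hard, even on bounded instances with coherence at most $2^{-N}$. Under #ETH, no pruning test runs in time $2^{o(N)}(\Lambda+b)^{O(1)}$.*

*Proof.* By Cramér's theorem [15], a convolution of two PDFs is Gaussian only if both are. Hence $h$ is not Gaussian and $\log h$ is not quadratic. Fix a rational $y_0$ with $\chi\ne0$.

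In (4) all variances equal one constant $\tau>0$. Put $\theta=\chi^3\tau^4\ne0$, so that the main term in (5) is $\theta^n\operatorname{per}\mathbf W$. For the identity matrix it is $\theta^n$. Suppose both numbers are known to within $|\theta|^n3^{-n}/10$. Their quotient is then within less than $1/2$ of $\operatorname{per}\mathbf W$, and rounding recovers the permanent when $\mathbf W$ has entries in $\{-1,0,1\}$. An accuracy of $2^{-C_2s}$ therefore suffices, for an integer constant $C_2$.

Take $\varepsilon=2^{-C_3s}$ with a large integer $C_3$. By (5), it is enough to compute $m(\varepsilon)$ to within $2^{-d}=\varepsilon^{9n+1}$ for both matrices. Lemma 2 does this with $O(s^2)$ calls on bounded instances, where $N=O(s)$, $b=O(s^2)$ and $\Lambda=s^{O(1)}$. Now P1 and P2 give the two claims.

It remains to bound the coherence. The principal columns are mutually orthogonal, because $\sum_{\mathcal V}\sigma_j\sigma_l=0$ for $j\ne l$. The auxiliary columns are distinct coordinate vectors. Every other normalized inner product is at most $\max(\varepsilon,\delta)=\varepsilon$, which is at most $2^{-N}$ for large $C_3$. ∎

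The proof uses margins of about $2^{-N^2}$. When only one Gaussian assumption is dropped, margins $2^{-O(N)}$ suffice.

**Theorem 2.** *Let B1–B2 hold, and let exactly one of $g$ and $p$ be Gaussian. Under #ETH, no pruning test runs in time $2^{o(N+b)}\Lambda^{O(1)}$, even on bounded instances.*

*Proof.* Let $\mathbf W$ have entries in $\{-1,0,1\}$, and keep $y_0$, $\theta$ and $C_2$ as above. Appendix B provides a rational constant $\varepsilon_0\in(0,1]$ such that $U$ and $Z$ are holomorphic near the disc $|\varepsilon|\le\varepsilon_0$ and satisfy there

$$|U|\le C^s,\qquad |Z|\ge2^{-3s}. \tag{7}$$

By (5), $\Psi(\varepsilon)=\varepsilon^{-9n}m(\varepsilon)$ has no pole at zero, and $\Psi(0)=\theta^n\operatorname{per}\mathbf W$. The maximum modulus principle gives $|\Psi|\le C^s$ on the disc.

Interpolate $\Psi$ by a polynomial at the $D$ nodes

$$\varepsilon_j=\frac{(D+j)\,\varepsilon_0}{8D}\in\Big[\frac{\varepsilon_0}8,\frac{\varepsilon_0}4\Big],\qquad j=1,\dots,D,$$

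and evaluate this polynomial at zero. Cauchy's estimate bounds $|\Psi^{(D)}|/D!$ by $C^s(3\varepsilon_0/4)^{-D}$ on $[0,\varepsilon_0/4]$. The interpolation error at zero is therefore at most $C^s3^{-D}$. The moduli of the Lagrange coefficients at zero sum to

$$\sum_{j=1}^D\prod_{l\ne j}\frac{D+l}{|l-j|}\le\sum_{j=1}^D\frac{(2D)^{D-1}}{(j-1)!\,(D-j)!}=\frac{(4D)^{D-1}}{(D-1)!}\le e^{4D}.$$

Choose $D=O(s)$ with $C^s3^{-D}\le2^{-C_2s-1}$. To obtain $\Psi(0)$ to within $2^{-C_2s}$, it suffices to know each $m(\varepsilon_j)$ to within

$$(\varepsilon_0/8)^{9n}\,e^{-4D}\,2^{-C_2s-1}=2^{-O(s)} .$$

At these nodes the posterior second moment of $w_0$ is at most $C^s$, by (7) and the boundedness of $F$ on $\mathbb R^3$. So Lemma 2 applies with $d=O(s)$.

Doing the same for the identity matrix yields $\operatorname{per}\mathbf W$ after $O(s^2)$ calls with $N+b=O(s)$ and $\Lambda=s^{O(1)}$. A test with the stated running time would contradict P2. ∎

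*Remark 1 (optimality).* The order of the exponent in Theorem 2 is attained if sampling from $p$ and evaluating $g,g',g''$ have unit cost. On a bounded instance, $f''(0)$ is the prior expectation of a quantity of modulus at most $C^N\|\mathbf a_i\|^2$. With probability at least $(3/4)^M$, all other weights lie in $[-2,2]$, and then all residuals are bounded. Hence $f(0)\ge C^{-N}$.

By Chebyshev's inequality, the sign of an average of $2^{O(N)}4^b$ samples is a pruning test with error probability at most $1/3$. Theorem 2 covers such randomized tests, through majority votes, if #ETH is assumed for randomized algorithms.

*Remark 2 (extensions).* Appending an identity matrix to $\mathbf A$ replaces $g$ by $g*p$. If $p$ is Gaussian, $g*p$ satisfies B2 for every PDF $g$. Apart from the coherence bound, both theorems thus hold for a Gaussian prior and any non-Gaussian noise PDF, including Laplace noise.

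The reductions use the test only to compute a posterior mean. They therefore give the same lower bounds for computing the minimum mean square error estimate of a weight to within $2^{-b}$.

## IV. Examples and the Output of F-SBL

### A. Gaussian Noise

Let the noise be zero-mean Gaussian with rational precision $\lambda$. If the prior is also Gaussian, then

$$\frac{f''(0)}{f(0)}=(\mathbf a_i^{\mathsf T}\boldsymbol\Sigma^{-1}\mathbf y)^2-\mathbf a_i^{\mathsf T}\boldsymbol\Sigma^{-1}\mathbf a_i,\qquad \boldsymbol\Sigma=\lambda^{-1}\mathbf I+\sum_{j\ne i}\mathbf a_j\mathbf a_j^{\mathsf T}.$$

The sign of this rational number is the test of [1], and it can be found in polynomial time. Our reduction fails here because $\chi=0$ for every $y_0$.

For every other prior satisfying B1, Theorems 1 and 2 apply. Examples are the Laplace prior, the uniform prior, and a mixture of two zero-mean Gaussians with different variances, however small the difference.

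### B. Student-t Noise

So far we have prescribed the other hyperparameters. We now let the algorithm choose them. A *sweep* of F-SBL updates each hyperparameter once, in any order. The *support* of $\boldsymbol\gamma$ is the set of indices of its finite entries.

**Theorem 3.** *Let B1–B2 hold. Suppose that $g$ is not log-concave and that $t\,g(t)$ is bounded. Then it is #P-hard to decide whether a given index belongs to the support of a maximizer of $L$. This holds for dictionaries with coherence at most $2^{-N}$, under the promise that the following all have the same support:*

- *all maximizers of $L$;*
- *all iterates of F-SBL, started from the empty model, from the end of the second sweep on.*

Every Student-t density satisfies these hypotheses, and the prior may be Gaussian.

*Proof.* By P3, it suffices to decide whether an integer matrix has positive permanent, since negating a row negates the permanent. Reduce the degrees as before, and make $n$ even by appending a diagonal entry $1$ if necessary. Divide by a power $2^a$ of two to obtain $\mathbf W$ with entries in $[-1,1]$. Then $\operatorname{per}\mathbf W\le0$ or $\operatorname{per}\mathbf W\ge2^{-an}$.

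We change the system of Section III-B in two ways. First, we delete the auxiliary weights, so that $h=g$, and choose a rational $y_0$ with $\chi\ne0$. Second, we replace the residuals $\pm z$ by $y_1\pm z$, where $y_1$ is rational and $(\log g)''(y_1)>0$. For standard Cauchy noise, $y_0=1$ and $y_1=2$ work. We attach a probe to $w_0$, with $c\in J$ and $0<\delta\le\varepsilon$. The coherence is at most $\delta$.

Put $q(z)=g(y_1+z)g(y_1-z)$ and $\ell_q(\gamma)=\int q(z)p(z;\gamma)\,dz$. Since $q''(0)>0$, criterion (2) shows that $\max\ell_q$ exceeds the limits of $\ell_q$ at $0$ and $\infty$. So there are a compact set $\Gamma\subset(0,\infty)$ and a constant $\beta>0$ with $\ell_q\le\max\ell_q-\beta$ outside $\Gamma$.

The functions $F$ and $k$ are bounded and Lipschitz, and $(1+|z|)q(z)$ is bounded. After dividing $L$ by a factor independent of $\boldsymbol\gamma$, we thus have, uniformly on $(0,\infty]^M$,

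$$\Big|L(\boldsymbol\gamma)-\ell_k(\gamma_i)\prod_{j\ne i}\ell_q(\gamma_j)\Big|\le C^s\varepsilon,\qquad \ell_k(\gamma)=\int k(c-x)p(x;\gamma)\,dx . \tag{8}$$

Let $\varepsilon\le C_4^{-s}$ with $C_4$ large. By (8), $L\ge C^{-s}$ at the empty model. The same bound holds at every F-SBL iterate and at every maximizer.

At such a point, the product of the factors other than $\ell_q(\gamma_j)$ in (8) is at least $C^{-s}$. If $\gamma_j$ maximizes $L$ in its coordinate, (8) therefore gives

$$\ell_q(\gamma_j)\ge\max\ell_q-C^s\varepsilon>\max\ell_q-\beta ,$$

so $\gamma_j\in\Gamma$. Hence all principal hyperparameters lie in $\Gamma$ at every maximizer, and at every iterate from the end of the first sweep on.

For these hyperparameters, (4) holds with the even PDFs proportional to $q(z)p(z;\gamma_j)$. Their fourth moments are bounded, and their variances lie in $[1/C,C]$. Also $\chi^{3n}>0$, because $n$ is even. Take $\varepsilon=4^{-C_5(s+an)}$ with a large integer $C_5$, and put $\mu=\varepsilon^{9n+1/2}$. Lemma 3 gives

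$$m\ge2\mu\ \text{ if }\operatorname{per}\mathbf W>0,\qquad m\le\mu/2\ \text{ otherwise},$$

with a second-moment bound $Q\le C^s$.

Put $\delta=\varepsilon\mu$. By bisection on the one-column system consisting of the probe alone, find $\hat c$ with $|\hat c-c_*|\le\delta^2$. These queries satisfy the promise, because (1) or (2) holds for each. Set $c=\hat c-\delta\mu$.

In Lemma 1, $\Delta$ now differs from $\delta(m-\mu)$ by at most $\delta^2$. So it has the sign of $m-\mu$, and $|\Delta|\ge\delta\mu/4>C_1\delta^2Q$. For all principal hyperparameters in $\Gamma$, criterion (2) thus holds if $\operatorname{per}\mathbf W>0$, and criterion (1) holds otherwise. The common support consists of the principal indices, together with $i$ exactly when $\operatorname{per}\mathbf W>0$. ∎

## V. Conclusion and Outlook

The criteria of [3] hold for a large class of models. Under B1–B2, however, they can be checked in polynomial time only in the Gaussian model, unless P = NP. The same is true of every valid criterion that improves on them. The obstruction is a single nonzero third derivative of $\log(g*p)$, so neither log-concavity nor closeness to a Gaussian removes it.

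These are worst-case bounds at exponentially small margins, and they do not exclude useful approximate tests. Theorem 2 shows that the cost of such tests cannot be both polynomial in the input length and subpolynomial in the inverse margin. We have not shown that F-SBL reaches hard decisions from the empty model when the noise is log-concave. That extension of Theorem 3 remains open.

## Appendix

### A. Proof of Lemma 1

*Choice of $u$.* We seek $u$ with

$$(\log g)''(u)<0,\qquad g(u+t)g(u-t)<g(u)^2\quad\text{for all }t\ne0. \tag{9}$$

Let $g_{\max}$ be the maximum of $g$. Choose $T$ with $g(t)\le g_{\max}/2$ for $|t|\ge T$, and choose $\beta>0$ with $e^{2\beta T^2}<2$. Let $u$ maximize $\log g(t)+\beta t^2$ on $[-T,T]$. Then $g(u)^2>g_{\max}^2/2$, so $u$ is an interior point and $(\log g)''(u)\le-2\beta$.

If both points $u\pm t$ lie in $[-T,T]$, maximality gives $g(u+t)g(u-t)\le e^{-2\beta t^2}g(u)^2$. Otherwise this product is at most $g_{\max}^2/2$. This proves (9).

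Property (9) survives a small change of $u$. For small $t$ this follows from strict concavity of $\log g$ near $u$, for large $t$ from the decay of $g$, and in between from compactness. So we may take $u$ rational.

*Choice of $r$.* Put $\varsigma^{-2}=-2(\log g)''(u)$. As $r\to\infty$, the function $k$ in (3) and its first four derivatives converge locally uniformly to those of $k_\infty(t)=\exp(-t^2/2\varsigma^2)$. By (9) and the decay of $g$,

$$k(t)\le\exp\big(-\min(t^2,r^2)/C\big)\le1 .$$

Hence $k\to k_\infty$ uniformly on $\mathbb R$.

At $t=\varsigma$ we have $k_\infty''=0$, $k_\infty'''>0$ and $k_\infty^{(4)}<0$. Furthermore, as computed in [3, Appendix B],

$$k_\infty(\varsigma+x)+k_\infty(\varsigma-x)=2k_\infty(\varsigma)\,e^{-x^2/2\varsigma^2}\cosh(x/\varsigma),$$

which is strictly decreasing for $x>0$. Choose first a small $\rho>0$, then a short interval $J$ around $\varsigma$, and then a large $r$. For some $\omega>0$ we obtain:

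- (a) $k''$ has a zero $c_*$ in the interior of $J$;
- (b) $k'''\ge\omega$ and $k^{(4)}\le-\omega$ within distance $2\rho$ of $J$;
- (c) $k(c+x)+k(c-x)-2k(c)\le-\omega$ for $c\in J$ and $x\ge\rho$.

We fix this $r$. By B2, the first four derivatives of $k$ are bounded by a constant $K$.

*Perturbation.* Put $k_\delta(t)=\mathbb E\,k(t+\delta w)$, and normalize $f$ so that $f(x)=k_\delta(c-x)$. Choosing $C_1$ large makes $\delta^2Q$ as small as we need.

Since $|k_\delta-k|\le K|\delta|\sqrt Q$, property (c) gives $\bar R_1(x)<0$ for $x\ge\rho$. Within distance $\rho$ of $J$, property (b) and Markov's inequality give

$$k_\delta^{(4)}\le-\omega+(\omega+K)\,\delta^2Q/\rho^2<0 .$$

Taylor's theorem then yields $\bar R_1(x)<f''(0)x^2$ for $0<x\le\rho$. So (1) holds whenever (2) fails.

Expanding $k''$ around $c+\delta m$ gives

$$|f''(0)-k''(c+\delta m)|\le K\delta^2Q/2 .$$

Since $|\delta m|\le\rho$, properties (a) and (b) show that $k''(c+\delta m)$ has the sign of $\Delta$ and modulus at least $\omega|\Delta|$. Let $C_1\ge\max(K,4)/\omega$ and $|\Delta|>C_1\delta^2Q$. Then $f''(0)$ has the sign of $\Delta$, and $|f''(0)|\ge\omega|\Delta|/2$. As $\|\mathbf a_i\|^2f(0)\le2$, the margin is at least $|\Delta|/C_1$. ∎

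### B. Proof of (7)

Since $g$ or $p$ is Gaussian, $h$ is entire and $|h(t)|\le C\exp(C|\operatorname{Im}t|^2)$. Thus

$$|F(\varepsilon\mathbf t)|\le C\exp\big(C|\varepsilon|^2\|\mathbf t\|^2\big)\qquad(\varepsilon\in\mathbb C,\ \mathbf t\in\mathbb R^3).$$

For the same reason, each principal weight satisfies $\mathbb E_0\exp(z^2/C)<\infty$. Each weight occurs in at most four triples. Hence $U$ and $Z$ are holomorphic and bounded by $C^s$ on a disc whose radius does not depend on $\mathbf W$.

Put $\zeta_\alpha=F(\varepsilon\mathbf t_\alpha)-1$. By dominated convergence, there is a smaller rational radius $\varepsilon_0$ within which $(\mathbb E_0|\zeta_\alpha|^7)^{1/7}\le2^{-14}$ for every $\alpha$.

Call two triples adjacent if they share a weight. This graph has maximum degree at most six, so it has a proper coloring with seven colors. Hölder's inequality across the colors and independence within each color give, for every set $S$ of triples,

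$$\Big|\mathbb E_0\prod_{\alpha\in S}\zeta_\alpha\Big|\le2^{-14|S|}. \tag{10}$$

The remaining step follows Dobrushin's induction [16]. For a set $\mathcal T$ of triples, put $Z_{\mathcal T}=\mathbb E_0\prod_{\alpha\in\mathcal T}(1+\zeta_\alpha)$. We claim that

$$|Z_{\mathcal T}-Z_{\mathcal T\setminus\{\alpha\}}|\le\tfrac12|Z_{\mathcal T\setminus\{\alpha\}}|\qquad\text{for all }\alpha\in\mathcal T. \tag{11}$$

Expand the product, and group the terms that contain $\alpha$ by the connected component $S$ of $\alpha$. Let $\bar S$ consist of $S$ and its neighbors. Independence gives

$$Z_{\mathcal T}-Z_{\mathcal T\setminus\{\alpha\}}=\sum_{\substack{S\subseteq\mathcal T\text{ connected}\\ \alpha\in S}}\mathbb E_0\Big[\prod_{\alpha'\in S}\zeta_{\alpha'}\Big]\,Z_{\mathcal T\setminus\bar S}.$$

Assume (11) for all proper subsets of $\mathcal T$. Since $|\bar S|\le7|S|$, we get $|Z_{\mathcal T\setminus\bar S}|\le2^{7|S|}|Z_{\mathcal T\setminus\{\alpha\}}|$. At most $36^j$ connected sets of size $j$ contain $\alpha$, because each is traced by a walk of length $2(j-1)$ from $\alpha$. By (10), the sum has modulus at most

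$$|Z_{\mathcal T\setminus\{\alpha\}}|\sum_{j\ge1}\big(36\cdot2^{7}\cdot2^{-14}\big)^j=\tfrac9{23}\,|Z_{\mathcal T\setminus\{\alpha\}}| .$$

This proves (11). Starting from $Z_\emptyset=1$ and adding the at most $3s$ triples one at a time gives $|Z|\ge2^{-3s}$. ∎
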